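# Minimax rates for Cox regression with a distorted covariate that may depend on its confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Cox regression when one covariate is multiplied by an unknown positive, mean-one, $s$-Hölder function of an observed $d$-dimensional confounder. Existing calibration methods take the confounder to be independent of the true covariate. We study the cost of removing this assumption, under boundedness and overlap conditions, with no direct effect of the confounder on the hazard and with early censoring unrelated to the covariates. The coefficient remains uniformly root-$n$ estimable if $s>d/2$, but not in general if $s<d/2$. For every $s>0$ we find the exact minimax rate in two designs: studies with an unexposed group whose membership is independent of the confounder, and Berkson designs with sufficiently many dose levels. The rate is $n^{-\rho}$, where
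$$\rho=\min_{k\ge1}\Big\{\frac1{2k}+\frac{(k-1)s}{d}\Big\}.$$
This exponent equals $1/2$ exactly when $s\ge d/4$, and it has infinitely many elbows below that threshold. The lower bound holds for every admissible covariate distribution, even a known one. In the two designs we also obtain the sharp rate at each effect size, and a single estimator, using the value of $s$, attains all of these rates.

## 1. Introduction

A recorded exposure often differs from the exposure that drives the risk by a factor that depends on body size, age or ambient conditions. A convenient description is $\widetilde X=\phi(U)X$, where $U$ is an observed confounder and $\phi$ is an unknown function with $E\{\phi(U)\}=1$. Şentürk & Müller (2005) introduced this structure for linear regression and connected it to varying-coefficient models. Cui et al. (2009) estimated $\phi$ by smoothing $\widetilde X$ against $U$ and then divided it out. Delaigle, Hall, & Zhou (2016) allowed covariates with mean zero. Liu, Wu, Zhang, & Zhou (2020) carried the calibration over to censored data. For a scalar confounder, a twice differentiable $\phi$ and $E(X)\ne0$, they derived a root-$n$ normal limit for the Cox coefficients.

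Calibration rests on the independence of $U$ and $X$, because it attributes every trend of $\widetilde X$ in $U$ to $\phi$. In an observational study, however, body size may affect the true exposure as well as its measurement. In a trial, the recorded dose $\widetilde X$ is randomized, so the effective dose $\widetilde X/\phi(U)$ depends on $U$. The second situation is an error of Berkson type (see Schennach, 2013).

In this paper we ask how far the root-$n$ rate of Liu et al. (2020) extends without independence. The coefficient $\gamma$ of $X$ is then the harmonic mean of the varying coefficient $\gamma/\phi(U)$. We let $\phi$ be $s$-Hölder in $d$ variables. We assume bounded covariates, overlap, no direct effect of $U$ on the hazard, and early censoring that is unrelated to the covariates. The answer has three parts.

First, if $s>d/2$, neither independence nor $E(X)\neq0$ is needed for a uniform root-$n$ rate. This includes the case $s=2$, $d=1$, and the threshold $d/2$ cannot be lowered without more structure.

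Second, if $s<d/4$, no design restores a uniform root-$n$ rate, even when the covariate distribution and the baseline hazard are known.

Third, suppose that there is an unexposed group selected independently of $U$, or a randomized dose with enough levels. Then the minimax exponent is the piecewise linear function of $s/d$ with vertices
$$\Big(\frac14,\frac12\Big),\ \Big(\frac1{12},\frac13\Big),\ \Big(\frac1{24},\frac14\Big),\ \ldots,\ \Big(\frac1{2k(k+1)},\frac1{k+1}\Big),\ \ldots$$
The loss comes from small effects. In these designs our estimator is root-$n$ consistent at every fixed distribution, for every $s>0$.

The closest work outside the distortion literature is of two kinds. Fan, Lin, & Zhou (2006) estimated smooth varying coefficients in the Cox model pointwise. For integral functionals, the threshold $d/4$ goes back to Bickel & Ritov (1988) and Birgé & Massart (1995), where the exponent below the threshold is $4s/(4s+d)$. Lepski, Nemirovski, & Spokoiny (1999) and Han, Jiao, & Mukherjee (2020) treated $L_r$ norms, which like the harmonic mean are singular at zero. To our knowledge, no minimax rate was known for the present problem.

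We borrow several devices. Moment matching is used as in Lepski et al. (1999) and, at the spacing of the design points, Wang et al. (2008). Multiresolution estimation of powers is due to Kerkyacharian & Picard (1996), and selective truncation of products of scales appears in Robins et al. (2008). Estimating different factors on separate samples follows Newey & Robins (2018). One preliminary step treats moments of a small error as nuisance parameters, as in Evdokimov & Zeleneev (2023); see also Bonhomme, Jochmans, & Weidner (2024).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. Conditions and proofs are in Appendices A and B.

## 2. Cox regression with a dependent multiplicative distortion

### 2.1. Model, data and designs

Let $T$ and $C$ be the survival and censoring times, with $\widetilde T=\min(T,C)$ and $\Delta=I(T\le C)$. Let $Z\in\mathbb R^p$ be observed without error, and let $U\in[0,1]^d$ have law $P_U$. Write $W=\widetilde X=\phi(U)X$ and $V=(1,Z^{\rm T})^{\rm T}$. The data are $n$ independent copies of $(\widetilde T,\Delta,Z,U,W)$. The hazard given $(Z,X,U)$ is
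$$\lambda_0(t)\exp(\beta^{\rm T}Z+\gamma X)=\lambda_0(t)\exp\{\beta^{\rm T}Z+b(U)W\},\qquad b=\gamma/\phi .$$
When $\gamma\ne0$, the constraint $E\{\phi(U)\}=1$ reads
$$\frac1\gamma=\int\frac{dP_U}{b}.\tag{1}$$

Conditions C1–C5 of Appendix A involve a fixed constant $L\ge2$ and allow $(X,Z)$ to depend on $U$. Call a subject *exposed* if $|W|\ge1/L$. We distinguish three designs.

* **Design I (smooth distortion).** We have $s>d/2$, and nothing further is assumed.
* **Design II (unexposed group).** Each subject is either exposed or has $W=0$. Exposure status is independent of $U$, and $E\{VV^{\rm T}I(W=0)\}\succeq L^{-1}\mathbf I$. The size of the exposure may depend on $U$.
* **Design III (Berkson).** The pair $(Z,W)$ is independent of $U$. The second-moment matrix of $(V^{\rm T},W,\ldots,W^m)$ is at least $L^{-1}\mathbf I$, where $m=\lfloor d/\{2\min(s,1)\}\rfloor+1$.

Throughout, $a=s/d$ and $K=\lfloor1/(2a)\rfloor+1$. Thus $K=1$ exactly when $s>d/2$.

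### 2.2. Multiscale estimation method

Split the sample into a fixed number of folds of equal size, and use a new fold for every operation. Lemmas 1 and 2 construct three preliminary objects:

* a root-$n$ estimator $\widehat\beta$;
* a statistic $\widehat g=\kappa\gamma+O_p(n^{-1/2})$, where $\kappa$ lies between two known positive constants;
* for each exposed subject in a later fold, bounded variables $B_1,\ldots,B_K$ with
$$E(B_k\mid Z,W,U)=b(U)^k+O_p(n^{-1/2}).\tag{2}$$

Using (2) directly in an expansion of (1) is too noisy when $\gamma$ is small. We therefore also pool neighbouring subjects.

At level $l\geq0$, divide $[0,1]^d$ into $J_l=2^{ld}$ dyadic cubes, and put $\sigma_l=(J_l/n)^{1/2}$. Let $l_+$ be the largest level with $J_l\le n$. For a cube $A$, let $\pi_A(u)$ be the vector of monomials of degree less than $s$, in coordinates that rescale $A$ to the unit cube.

Given a fold and a large constant $M_0$, call a cube $A$ of level $l$ *good* if it contains at most $M_0n/J_l$ exposed subjects and these satisfy
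$$\sum_i\pi_A(U_i)\pi_A(U_i)^{\rm T}\succeq \frac{n}{M_0J_l}\,\mathbf I .$$
For $l\le l_+$, take the smallest good cube of level at most $l$ that contains $u$. Regress $B_1$ on $\pi_A(U)$ among its exposed subjects, and let $S_l(u)$ be the fitted value at $u$. Put $S_l(u)=0$ if there is no such cube. Separate folds give copies $S_l^0,\ldots,S_l^K$.

Put $g=|\widehat g|$. If $ng^2\le1$, set $\widehat\gamma=0$. Otherwise, let $\mathcal I$ be the interval with endpoints $\widehat g/M_1$ and $M_1\widehat g$, for a large constant $M_1$. Let $l_-$ be the largest level $l\le l_+$ with $J_l\le(ng^2)^{1/(2a+1)}$, and let $\widehat b(u)$ be the projection of $S^0_{l_-}(u)$ onto $\mathcal I$. With a formal variable $x$, define
$$D^r_{l_-}=S^r_{l_-}-\widehat b,\qquad D^r_l=S^r_l-S^r_{l-1}\quad(l_-<l\le l_+),\qquad D^r_{l_++1}=x-S^r_{l_+}.$$
For each $r$ these increments sum to $x-\widehat b$. Hence
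$$(x-\widehat b)^k=\sum_{\mathbf l}\prod_{r=1}^kD^r_{l_r},\qquad \mathbf l=(l_1,\ldots,l_k)\in\{l_-,\ldots,l_++1\}^k.\tag{3}$$

### 2.3. Selection of scales

Each product in (3) can be either omitted or estimated. The respective costs turn out to be
$$\mu_{\mathbf l}=\prod_{r=1}^k gJ_{l_r}^{-a},\qquad v_{\mathbf l}=\big(\max_rJ_{l_r}\big)^{-1/2}\prod_{r=1}^k\sigma_{l_r}.$$
We choose the cheaper option and set
$$\Pi(u,x)=\frac1{\widehat b}-\frac{x-\widehat b}{\widehat b^2}+\sum_{k=2}^K\frac{(-1)^k}{\widehat b^{k+1}}\sum_{\mathbf l:\,v_{\mathbf l}\le\mu_{\mathbf l}}\ \prod_{r=1}^kD^r_{l_r},$$
where all functions are evaluated at $u$.

If $K\ge2$, replace each power $x^k$, $k\geq1$, in $\Pi(U_i,x)$ by subject $i$'s variable $B_k$, and average over the exposed subjects of the last fold. If $K=1$, average $\Pi\{U_i,S^1_{l_+}(U_i)\}$ over the whole last fold. Call the result $\widehat\Theta$. Finally, define $1/\widehat\gamma$ as the projection of $\widehat\Theta$ onto $\{1/x:x\in\mathcal I\}$.

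## 3. Asymptotic properties

For an effect size $g\ge n^{-1/2}$, define
$$e_k=\frac{k^2a}{2ka+k-1},\qquad r_{n,k}(g)=\min\big\{g(ng^2)^{-e_k},\ n^{-1/2}g^{1-k}\big\},\qquad r_n(g)=\max_{1\le k\le K}r_{n,k}(g).$$
Note that $r_{n,1}(g)=n^{-1/2}$. For $g<n^{-1/2}$, put $r_n(g)=n^{-1/2}$.

**Theorem 1.** *Fix any distribution satisfying C1–C4. Let $\mathcal P^*(g)$ be the family obtained by keeping $\beta$, $\lambda_0$ and the law of $(Z,W,U,C)$ fixed, and varying $(\gamma,\phi)$ subject to C3 and $g\le\gamma\le2g$. There is a constant $c=c(s,d,L)>0$ such that, for all $n$ and all $g\in[n^{-1/2},1]$,*
$$\inf_{\widetilde\gamma}\ \sup_{P\in\mathcal P^*(g)}P\{|\widetilde\gamma-\gamma|\ge c\,r_n(g)\}\ge\frac14,$$
*where the infimum is over all estimators.*

**Theorem 2.** *Fix one of Designs I–III, and let $\mathcal P$ be the class of distributions of that design satisfying C1–C5. The estimator of Section 2, which uses only the design label and $(p,d,s,\tau,L)$, satisfies*
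$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\Big\{\sqrt n\,|\widehat\beta-\beta|+\frac{|\widehat\gamma-\gamma|}{r_n(|\gamma|)}>M\Big\}=0 .$$

The two bounds match without logarithmic factors. Maximizing over the effect size gives the global rate.

**Corollary 1.** *If the class $\mathcal P$ of Theorem 2 is nonempty, the minimax rate in probability for $\gamma$ over $\mathcal P$ is $n^{-\rho}$, where*
$$\rho=\min_{k\ge1}\Big\{\frac1{2k}+(k-1)a\Big\}.$$
*Thus $\rho=1/2$ for $a\geq1/4$. For $k\ge2$ and $1/\{2k(k+1)\}\le a<1/\{2k(k-1)\}$, the minimum is attained at $k$, and effects of order $n^{a-1/(2k)}$ are least favourable.*

The next result explains why Designs II and III need additional structure.

**Proposition 1.** *Let $s<d/2$ and let $L$ be sufficiently large. There is $c>0$ such that, for all large $n$, every estimator has error at least $cn^{-2s/(2s+d)}$ with probability at least $1/4$ under some distribution satisfying C1–C5.*

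The exponent in Corollary 1 has a simple interpretation. Between neighbouring design points, $b$ can oscillate with amplitude $gn^{-a}$. A change in the $k$th moment of this oscillation is undetectable when $(gn^{-a})^k$ is a small multiple of $n^{-1/2}$. It nevertheless moves the harmonic mean by order $gn^{-ka}$. The rougher $\phi$ is, the higher the moment that does the most damage.

The exponent $e_k/k=a/(2a+1-1/k)$ is the one found by Lepski et al. (1999) for even $L_k$ norms. Here each such rate is capped by $n^{-1/2}g^{1-k}$, because of (2), and the competition between the capped rates produces the elbows.

For twice differentiable distortions, Designs II and III give a uniform root-$n$ rate exactly when $d\le8$. The rate is $n^{-1/3}$ at $d=24$ and $n^{-1/4}$ at $d=48$. In Design III, the law of $(Z,W,U)$ is also that of an undistorted model with an independent confounder. No diagnostic based on the covariates alone can therefore reveal the difficulty.

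## 4. Conclusion

Under C1–C5, independence between the confounder and the true covariate is unnecessary for root-$n$ estimation when $s>d/2$. An unexposed group or a randomized dose, as in Designs II and III, lowers the threshold to $d/4$, and no design lowers it further. Since $r_n(|\gamma|)=O(n^{-1/2})$ for each fixed $\gamma$, this last obstruction cannot be seen in the rate at a fixed distribution.

Three limitations should be noted. First, the results concern rates. The estimator uses $s$ and $L$, and we give no limit law or finite-sample evaluation. Second, our boundedness and early-censoring conditions are stronger than the corresponding conditions of Liu et al. (2020). Finally, under C1–C5 alone we have not determined the exact rate for $s\le d/2$; Proposition 1 is only a lower bound.

## Appendix A: Regularity conditions

Fix $p$, $d$, $s>0$, $\tau>0$ and $L\ge2$. Let $\|f\|_{C^s}$ be the maximum of the sup norms of the derivatives of orders $0,\ldots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of highest order.

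* **C1.** $|Z|,|W|,|\beta|,|\gamma|\le L$, and $1/L\le\lambda_0\le L$ on $[0,\tau]$.
* **C2.** $U$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
* **C3.** $E\{\phi(U)\}=1$, $\phi\ge1/L$ and $\|\phi\|_{C^s}\le L$.
* **C4.** $T$ and $C$ are independent given $(Z,W,U)$. For an unknown function $G$, we have $P(C>t\mid Z,W,U)=G(t)\ge1/L$ for $t\le\tau$.
* **C5.** Almost surely, the second-moment matrix of $(V^{\rm T},W)$ given $U$ is at least $L^{-1}\mathbf I$, and $P(|W|\ge1/L\mid U)\ge1/L$.

The time $\tau$ may be small, and later censoring may depend on the covariates. Condition C5 is the overlap condition. No smoothness is required of the density of $U$ or of the law of $(Z,W)$ given $U$. Condition C3 implies $\|b\|_{C^s}\lesssim|\gamma|$.

## Appendix B: Proofs of asymptotic properties

Implied constants depend only on $(p,d,s,\tau,L)$ unless stated otherwise. Stochastic orders are uniform over the class considered. Calculations within a fold are conditional on earlier folds. Quantities that are undefined on exceptional events are set to zero.

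Let $F(x)=\exp(-e^x)$ and $\Lambda_0(t)=\int_0^t\lambda_0$. For $1\le j\le K$, put $t_j=jt_*/K$ and $\theta_j=(\log\Lambda_0(t_j),\beta^{\rm T})^{\rm T}$, where $t_*\le\tau$ is a small constant chosen below.

Bitouzé, Laurent, & Massart (1999) proved the following. If a variable with survival function $G$ is censored by an independent variable with survival function $H$, its Kaplan–Meier estimator satisfies
$$P\big\{\sqrt n\,\|H(\widehat G-G)\|_\infty>x\big\}\le2.5\exp(-2x^2+c'x)$$
for an absolute constant $c'$. By C4 we may apply this on $[0,\tau]$ to $C$ censored by $T$, and $H(\tau)\gtrsim1$ by C1. Truncate $\widehat G$ from below at $1/L$. In later folds, $Y_j=I(\widetilde T>t_j)/\widehat G(t_j)$ is bounded and
$$E(Y_j\mid Z,W,U)=F\{\theta_j^{\rm T}V+b(U)W\}+O_p(n^{-1/2}),\tag{4}$$
uniformly in the covariates.

**Lemma 1.** *Under the conditions of Theorem 2, there are estimators with $\widehat\theta_j-\theta_j=O_p(n^{-1/2})$ for $j\le K$ and $\|\widetilde b-b\|_\infty=o_p(\epsilon_n)$, where $\epsilon_n=n^{-a/(2a+1)}\log n$.*

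*Proof.* Fix $j$ and omit it from the notation. We use the following consequence of Bernstein's inequality and a union bound. Suppose there are $J\le n^{1-c}$ equal cubes, and a bounded regressor has second-moment matrix bounded below on each cube. Then, with probability tending to one, every cube contains $n_A\asymp n/J$ subjects and has empirical second-moment matrix bounded below.

*Step 1: a pilot estimator.* Take a dyadic partition with $J\asymp n^{1/(2a+1)}$. On a cube $A$, put $R_i=(V_i^{\rm T},W_i\pi_A(U_i)^{\rm T})^{\rm T}$ and
$$\Psi_A(\zeta)=n_A^{-1}\sum_{U_i\in A}R_i\{Y_i-F(R_i^{\rm T}\zeta)\}.$$
Let $\zeta_A$ consist of $\theta$ and the rescaled Taylor coefficients of $b$ on $A$. Let $\widetilde\zeta_A$ minimize $|\Psi_A|$ over a fixed ball large enough to contain $\zeta_A$.

By C2 and C5, the fact above applies to $R_i$. Since $-F'$ is bounded below on compact sets, $|\Psi_A(\zeta)-\Psi_A(\zeta')|\gtrsim|\zeta-\zeta'|$ on the ball. By (4) and Hoeffding's inequality,
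$$\max_A|\widetilde\zeta_A-\zeta_A|\lesssim\max_A|\Psi_A(\zeta_A)|=O_p\big\{J^{-a}+(J\log n/n)^{1/2}\big\}=o_p(\epsilon_n).$$
This gives a piecewise polynomial $\widetilde b$ and, from any one cube, an estimator of $\theta$ with error $o_p(\epsilon_n)$.

*Step 2: Design II.* Apply the same estimating equation with $R_i=V_i$ to all subjects with $W_i=0$. There is no approximation error and no union bound, so the error is $O_p(n^{-1/2})$.

*Step 3: Designs I and III.* We improve a current estimator $\check\theta$. Put $h=\theta-\check\theta$ and $\eta=\check\theta^{\rm T}V+\check b(U)W$, with $\check b$ specified below. Within each cube of a dyadic partition, regress $Y-F(\eta)$ on a vector $R$ whose first block is $F'(\eta)V$. Average the fitted first blocks over the cubes, and add the average to $\check\theta$.

In Design I, take $J\asymp n^{1/(2a)}$, which refines the pilot partition. Take $\check b=\widetilde b$ and $R=F'(\eta)(V^{\rm T},W\pi_A(U)^{\rm T})^{\rm T}$. On each cube, $b-\widetilde b$ is within $O(n^{-1/2})$ of a polynomial of degree less than $s$. Also $\epsilon_n^2=o(n^{-1/2})$, because $a>1/2$. By Taylor's formula, the mean of $Y-F(\eta)$ given $(Z,W,U)$ is linear in $R$ with first coefficient block $h$, up to $O_p(n^{-1/2}+|h|^2)$.

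In Design III, put $s'=\min(s,1)$ and use cubes of side $\asymp n^{-1/(2s'+d)}$. On each cube, let $\check b$ be the value of $\widetilde b$ at the centre. Then $e=b-\check b$ satisfies $\|e\|_\infty=O_p(n^{-s'/(2s'+d)}\log n)$, so $\|e\|_\infty^{m+1}=o_p(n^{-1/2})$. Take
$$R=\big(F'(\eta)V^{\rm T},\,F'(\eta)W,\ldots,F^{(m)}(\eta)W^m\big)^{\rm T}.$$
Now $F^{(k)}(x)/F'(x)\to1$ as $x\to-\infty$, and $\eta\le\log(Lt_*)+L^2+L^3+o_p(1)$. For small $t_*$, the matrix condition of Design III therefore bounds the second-moment matrix of $R$ from below. Moreover,
$$F\{\eta+h^{\rm T}V+e(U)W\}-F(\eta)=F'(\eta)h^{\rm T}V+\sum_{k=1}^m\frac{e(U)^k}{k!}F^{(k)}(\eta)W^k+O\big(|h|^2+|h|\|e\|_\infty+\|e\|_\infty^{m+1}\big).$$
Condition on $(Z,W)$ and on the cube containing $U$. By independence, the conditional mean of $e(U)^k$ depends only on the cube. The conditional mean of the response is thus again linear in $R$ with first block $h$, up to this remainder and the error in (4).

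In both designs, the fitted coefficients are conditionally independent across cubes and have variance $O(J/n)$. Their average has variance $O(1/n)$. Starting from Step 1, each update therefore leaves an error $O_p(n^{-1/2}+n^{-c}|h|)$, for a fixed $c>0$. After $\lceil1/(2c)\rceil$ updates on new folds, the error is $O_p(n^{-1/2})$. ∎

We take $\widehat\beta$ from $\widehat\theta_1$.

**Lemma 2.** *Under the same conditions, there exist $\widehat g$ and $B_1,\ldots,B_K$ as described in Section 2.2. The bound on the $B_k$ holds with probability tending to one, and (2) is uniform in the covariates.*

*Proof.* Let $\widehat g$ be the average of $W\{F(\widehat\theta_1^{\rm T}V)-Y_1\}$ over a new fold. By (4) and the mean value theorem, $\widehat g=\kappa\gamma+O_p(n^{-1/2})$. Here $\kappa=E\{W^2|F'(\eta^*)|/\phi(U)\}$ for a bounded variable $\eta^*$, so $\kappa\asymp1$.

For an exposed subject, put $q_0=0$, $q_j=\exp(\widehat\theta_j^{\rm T}V)$ and $f_j(x)=\exp(-q_je^{xW})$. With probability tending to one, the $q_j$ are uniformly bounded and separated, by C1 and Lemma 1. The Wronskian of $f_0,\ldots,f_K$ is
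$$(We^{xW})^{K(K+1)/2}\prod_jf_j(x)\prod_{i<j}(q_i-q_j),$$
which is bounded away from zero for bounded $x$. Hence there are bounded coefficients $c_{kj}$ such that $\sum_jc_{kj}f_j(x)-x^k$ and its first $K$ derivatives vanish at $x=\widetilde b(U)$.

Set $B_k=c_{k0}+\sum_{j\ge1}c_{kj}Y_j$. By (4) and Lemma 1, its conditional bias for $b(U)^k$ is $O_p(n^{-1/2}+\epsilon_n^{K+1})$. Since $K>1/(2a)$, we have
$$\frac{(K+1)a}{2a+1}>\frac12,\tag{5}$$
and (2) follows. ∎

For the upper bound, condition on the folds used so far. Work on the event that $|B_k|\le M$ and that the errors in $\widehat g$ and in (2) are at most $Mn^{-1/2}$. For large $M$ and $n$, this event has probability arbitrarily close to one. In Lemma 3 and the proof of Theorem 2, constants may depend on $M$ and on the order $q$ of the moment norm $\|\cdot\|_q$.

Write $S_l(u)=\sum_iw_i(u)B_{1i}$, and define its noiseless version $\bar S_l(u)=\sum_iw_i(u)b(U_i)$.

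**Lemma 3.** *Let $l\le l_+$ and $1\le q<\infty$. For every $u$ and every nonrandom $\omega\in L_2(P_U)$,*

(i) $|S_l(u)|\lesssim1$ *and* $\|\bar S_l(u)-b(u)\|_q\lesssim|\gamma|J_l^{-a}$;

(ii) $\|S_l(u)-\bar S_l(u)\|_q\lesssim\sigma_l$;

(iii) $\big\|\int\omega(S_l-\bar S_l)\,dP_U\big\|_2\lesssim n^{-1/2}\big(\int\omega^2dP_U\big)^{1/2}$.

*Proof.* By C2, C5 and Bernstein's inequality, if $M_0$ is large, a cube of level $j$ fails to be good with probability $O\{\exp(-cn/J_j)\}$. Let $l^*(u)$ be the level of the selected cube, with $l^*(u)=-1$ if there is none. If $l^*(u)\le l-t$ with $t\geq1$, the cube of level $l-t+1$ containing $u$ is not good. Since $J_l\le n$,
$$P\{l^*(u)\le l-t\}\lesssim\exp(-c2^{td}),\qquad t\ge0.\tag{6}$$

The definition of a good cube gives $\max_i|w_i(u)|\lesssim\sigma_l^2$ and $\sum_i|w_i(u)|\lesssim1$. The weights reproduce polynomials of degree less than $s$, so $|\bar S_l(u)-b(u)|\lesssim|\gamma|2^{-sl^*(u)}$. This bound also holds when $l^*(u)=-1$. Together with (6), it proves (i).

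Given the covariates, the variables $B_{1i}-b(U_i)$ are independent and bounded, with means $O(n^{-1/2})$. Since $\sum_iw_i(u)^2\lesssim\sigma_l^2$, Hoeffding's inequality proves (ii).

In (iii), the conditional means contribute $O(n^{-1/2}\int|\omega|\,dP_U)$. The centred part has second moment at most a constant times
$$\iint|\omega(u)\omega(u')|\,\Gamma(u,u')\,dP_U(u)\,dP_U(u'),\qquad\Gamma(u,u')=E\sum_i|w_i(u)w_i(u')|.$$
The sum is $O(\sigma_l^2)$. It vanishes unless the two selected cubes are nested, in which case $|u-u'|_\infty\le2^{-\min\{l^*(u),l^*(u')\}}$. By (6),
$$\Gamma(u,u')\lesssim\sigma_l^2\exp(-cJ_l|u-u'|_\infty^d).$$
Thus $\int\Gamma(u,u')\,dP_U(u')\lesssim1/n$, and (iii) follows from $2|\omega(u)\omega(u')|\le\omega(u)^2+\omega(u')^2$. ∎

### Proof of Theorem 1

*Step 1: two priors.* Fix $k\le K$ and put $N=ng^2$. Take the finest dyadic partition whose number $J$ of cubes is at most $\min\{n,N^{k/(2ka+k-1)}\}$. For a small constant $c_0$, put $\delta=c_0J^{(k-1)/(2k)}N^{-1/2}$. Then
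$$\delta\le c_0J^{-a},\qquad \frac{N\delta^2}{J}=c_0^2J^{-1/k},\qquad g\delta^k\asymp c_0^k\,r_{n,k}(g).\tag{7}$$

Let $\psi\not\equiv0$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\psi_A$ be its rescaling to the cube $A$. For $\xi_A\in[0,1]$, set
$$b=g\Big(1+\delta\sum_A\xi_A\psi_A\Big),\qquad\gamma=\Big(\int\frac{dP_U}b\Big)^{-1},\qquad\phi=\frac\gamma b.\tag{8}$$
Then $E\{\phi(U)\}=1$, $g\le\gamma\le(1+\delta)g$ and $\|\phi-1\|_{C^s}\lesssim\delta J^a\le c_0$. These distributions therefore lie in $\mathcal P^*(g)$ when $c_0$ is small.

Let $\nu_0$ put mass $2^{1-k}\binom kj$ at $j/k$ for even $j\in\{0,\ldots,k\}$, and let $\nu_1$ do so for odd $j$. The integral formula for a $k$th difference gives a probability measure $\bar\nu$ on $[0,1]$ such that, for smooth $f$,
$$\int f\,d(\nu_0-\nu_1)=2^{1-k}(-1/k)^k\int f^{(k)}d\bar\nu.\tag{9}$$
Under prior $i\in\{0,1\}$, draw the $\xi_A$ independently from $\nu_i$.

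*Step 2: the mixtures are close.* Reveal $(Z_i,W_i,U_i,C_i)$ together with an exponential variable $\mathcal E_i$ of rate $e^{y_i}$, where $y_i=\{b(U_i)-g\}W_i$. This can only help the statistician, because
$$T_i=\inf\{t:\Lambda_0(t)\exp(\beta^{\rm T}Z_i+gW_i)\ge\mathcal E_i\}$$
has the required law. Condition on all $(Z_i,W_i,U_i,C_i)$, whose law is the same under both priors. The cubes are then independent.

Consider a cube with $n_A\ge1$ subjects. The likelihood ratio of $\xi_A=x$ to $\xi_A=0$ is the entire function
$$\mathcal L_A(x)=\prod_{U_i\in A}\exp\{y_i-\mathcal E_i(e^{y_i}-1)\},\qquad y_i=xg\delta\,\psi_A(U_i)W_i .$$
For a standard exponential $\mathcal E$ and complex $|y|\le1/4$,
$$E\big|\exp\{y-\mathcal E(e^y-1)\}\big|^2=1+\frac{|e^y-1|^2}{2\,{\rm Re}\,e^y-1}\le e^{4|y|^2}.$$
Take $c_0\le1/(8L)$, and apply Cauchy's formula on the circle of radius $(8Lg\delta\sqrt{n_A})^{-1}$ about $x\in[0,1]$. On this circle $|y_i|\le Lg\delta+1/(8\sqrt{n_A})\le1/4$. Hence, under $\xi_A=0$,
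$$E|\mathcal L_A^{(k)}(x)|^2\lesssim(n_Ag^2\delta^2)^k\exp(8L^2n_Ag^2\delta^2).\tag{10}$$

The atom of $\nu_0$ at zero gives $\int\mathcal L_A\,d\nu_0\ge2^{1-k}$. By (9), the right side of (10) therefore bounds, up to a constant, the chi-square divergence of mixture 1 from mixture 0 in this cube. It then also bounds the Kullback–Leibler divergence.

The count $n_A$ is binomial with mean at most $Ln/J$, and $n/J\ge1$. Thus $En_A^{2k}\lesssim(n/J)^{2k}$, and (7) gives $E\exp(16L^2n_Ag^2\delta^2)\lesssim1$. By the Cauchy–Schwarz inequality, the total Kullback–Leibler divergence is at most a constant times
$$J(N\delta^2/J)^k=c_0^{2k}.$$
Fix $c_0$ so small that the total variation distance is at most $1/8$ for every $k\le K$.

*Step 3: the coefficients are separated.* We have $g/\gamma=\sum_Af_A(\xi_A)$, where $f_A(x)=\int_A(1+\delta x\psi_A)^{-1}dP_U$. On $[0,1]$,
$$(-1)^kf_A^{(k)}\gtrsim\delta^k/J,\qquad|f_A'|\lesssim\delta/J .$$
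By (9), the prior means of $g/\gamma$ differ by at least $c_1\delta^k$, for a constant $c_1>0$. The prior variances are $O(\delta^2/J)=O(1/N)$, and they vanish when $k=1$. By (7), their ratio to $\delta^{2k}$ is $O\{1/(nr_{n,k}(g)^2)\}$.

Choose $k$ with $r_{n,k}(g)=r_n(g)$ if $\sqrt n\,r_n(g)$ exceeds a large constant. Otherwise choose $k=1$. In either case $g\delta^k\gtrsim r_n(g)$. By Chebyshev's inequality, under each prior $g/\gamma$ is within $c_1\delta^k/4$ of its mean with probability at least $7/8$. Since $\gamma\ge g$, the two corresponding sets of values of $\gamma$ are at distance at least $c_1g\delta^k/2$.

An estimator defines a test by choosing the nearer set. The two error probabilities of this test sum to at least $7/8$. Under some member of $\mathcal P^*(g)$, the estimation error is therefore at least $c_1g\delta^k/4$ with probability at least $(7/8-2/8)/2>1/4$. ∎

### Proof of Theorem 2

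Lemma 1 gives the claim for $\widehat\beta$. Let $M'$ be a large constant depending on $M$. If $\sqrt n|\gamma|\le M'$, then $|\widehat\gamma|\le M_1|\widehat g|\lesssim n^{-1/2}$, which suffices.

Otherwise $\widehat g/\gamma\in[\kappa/2,2\kappa]$ and $N=ng^2>1$, where $g=|\widehat g|$. We can choose $M_1$, independently of $M$, so that $\mathcal I$ contains $\gamma$ and the range of $b$. Then $r_n(g)\asymp r_n(|\gamma|)$ and $|\widehat\gamma-\gamma|\lesssim g^2|\widehat\Theta-1/\gamma|$.

When $K\ge2$, condition also on the exposure indicators in the last fold. With probability tending to one, order $n$ of its subjects are exposed. In Designs II and III, their confounders have law $P_U$. By Markov's inequality, it remains to show that
$$g^2E|\widehat\Theta-1/\gamma|\lesssim r_n(g).\tag{11}$$

*Step 1: expansion.* The choice of $l_-$ gives $\sigma_{l_-}\asymp gJ_{l_-}^{-a}\asymp gN^{-a/(2a+1)}$. By Lemma 3, this is also a bound for $\|\widehat b(u)-b(u)\|_q$. Insert into (1) the identity
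$$\frac1b=\sum_{k=0}^K\frac{(-1)^k(b-\widehat b)^k}{\widehat b^{k+1}}+\frac{(\widehat b-b)^{K+1}}{b\,\widehat b^{K+1}}.$$
By (5), the remainder contributes $O(gN^{-(K+1)a/(2a+1)})=O(n^{-1/2})$ to the left side of (11).

The summands of $\widehat\Theta$ of orders $k=0,1$ are $O(g^{-2})$, so their sampling error is $O(g^{-2}n^{-1/2})$. When $K\ge2$, their bias has the same order by (2). When $K=1$, their conditional bias is $-\int\widehat b^{-2}(S^1_{l_+}-b)\,dP_U$. By Lemma 3(i) and (iii), its expected absolute value is $O\{g^{-2}(n^{-a}+n^{-1/2})\}$, and $a>1/2$. These terms thus contribute $O(n^{-1/2})$, which completes the case $K=1$.

*Step 2: a single product.* Let $2\le k\le K$. Write $D_l^r$ for the increment evaluated at $x=b(u)$, and $\bar D_l^r$ for the same increment with $\bar S^r$ in place of $S^r$. Identity (3), with $x=b$, also holds for the $\bar D_l^r$. For all $l,l'\in\{l_-,\ldots,l_++1\}$, Lemma 3 and the choice of $l_-$ give
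$$\|\bar D^r_l(u)\|_q\lesssim gJ_l^{-a}\lesssim\sigma_{l'},\qquad\|D_l^r(u)\|_q\lesssim\sigma_l.\tag{12}$$
Put $\Theta_{\mathbf l}=\int\widehat b^{-k-1}\prod_r\bar D^r_{l_r}\,dP_U$. By Hölder's inequality, omitting this term costs $E|\Theta_{\mathbf l}|\lesssim g^{-k-1}\mu_{\mathbf l}$.

We claim that estimating it costs $O(g^{-k-1}v_{\mathbf l})$. Relabel the folds so that $l_1\ge\cdots\ge l_k$. Then $v_{\mathbf l}=n^{-1/2}\sigma_{l_2}\cdots\sigma_{l_k}$.

As a polynomial in $x$, the product in (3) has coefficients of order at most $\prod_{r:l_r\le l_+}|D^r_{l_r}(u)|$. The second-moment norm of this bound is $O(\sigma_{l_2}\cdots\sigma_{l_k})$, by (12) and because $\sigma_l\leq\sigma_{l_++1}\asymp1$. By (2) and the variance bound for a sample mean, the average over the last fold therefore differs from
$$\int\widehat b^{-k-1}\prod_rD^r_{l_r}\,dP_U$$
by $O(g^{-k-1}v_{\mathbf l})$ in expected absolute value.

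This integral minus $\Theta_{\mathbf l}$ equals
$$\sum_{r=1}^k\int\omega_r\,(D^r_{l_r}-\bar D^r_{l_r})\,dP_U,\qquad\omega_r=\widehat b^{-k-1}\prod_{j<r}\bar D^j_{l_j}\prod_{j>r}D^j_{l_j}.$$
For $j<r$, use (12) to bound the norm of $\bar D^j_{l_j}$ by $\sigma_{l_{j+1}}$. Hölder's inequality then gives $\|\omega_r(u)\|_2\lesssim g^{-k-1}\sigma_{l_2}\cdots\sigma_{l_k}$. The function $\omega_r$ is independent of fold $r$, while $D^r_{l_r}-\bar D^r_{l_r}$ is a signed sum of at most two terms $S^r_l-\bar S^r_l$. Lemma 3(iii), applied conditionally on the other folds, proves the claim.

*Step 3: summation over scales.* By Step 2 and the selection rule, the terms of order $k$ contribute at most a constant times $\sum_{\mathbf l}g^{1-k}\min(\mu_{\mathbf l},v_{\mathbf l})$ to (11). Up to a factor $k!$, we may sum over decreasing $\mathbf l$. Let $\bar J$ be the geometric mean of the $J_{l_r}$, and put
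$$Q=J_{l_1}/\bar J=2^{(d/k)\sum_r(l_1-l_r)}.$$
The summand is
$$g\min\big\{\bar J^{-ka},\ Q^{-1/2}\bar J^{(k-1)/2}N^{-k/2}\big\}.$$

Fix the gaps $l_1-l_r$. Then $\bar J$ runs along a geometric progression of ratio $2^d$, bounded by $2^dn$. The first entry decreases geometrically and the second increases geometrically. The sum is therefore at most a constant times the value at their crossing, which is $gQ^{-e_k/k}N^{-e_k}$. Summing the second entry alone also gives the bound $O(Q^{-1/2}n^{-1/2}g^{1-k})$.

Since $e_k/k\le1/2$, the sum for fixed gaps is $O\{Q^{-e_k/k}r_{n,k}(g)\}$. The factors $Q^{-e_k/k}$ are summable over the gaps. The terms of order $k$ thus contribute $O\{r_{n,k}(g)\}$, and (11) follows. ∎

### Proof of Corollary 1

Condition C5 and the designs restrict only $(s,d)$ and the law of $(Z,W,U)$. Hence $\mathcal P^*(g)\subset\mathcal P$ whenever we start from a member of $\mathcal P$. Also $r_n(g)=n^{-1/2}$ outside $[n^{-1/2},1]$. By Theorems 1 and 2, the minimax rate is the maximum of $r_n$ over this interval.

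If $k=1$ or $2ka\ge1$, then $e_k\ge1/2$. In that case $r_{n,k}\le n^{-1/2}$ and $1/(2k)+(k-1)a\ge1/2$, with equalities at $k=1$.

If $2\le k<1/(2a)$, then $e_k<1/2$. The first entry of $r_{n,k}(g)$ increases in $g$ and the second decreases. They meet at $g=n^{a-1/(2k)}$, with common value $n^{-1/(2k)-(k-1)a}$. This proves the formula for $\rho$.

Passing from $k$ to $k+1$ changes the exponent by $a-1/\{2k(k+1)\}$, which locates the elbows. ∎

### Proof of Proposition 1

We adapt the missing-data construction of Robins et al. (2009). Let $U$ be uniform, let $Z$ be an independent vector of independent random signs, and take $\beta=0$, $\lambda_0=1$ and no censoring. Use (8) with $g=1$, $J\asymp n^{2/(2a+1)}$ and $\delta=c_0J^{-a}$.

Draw independent fair bits $\zeta_A$. Let $W\in\{0,1\}$, with $P(W=1\mid U)=(1+\zeta_A)/3$ on $A$. Conditions C1–C5 hold for large $L$ and small $c_0$. Under the first prior, put $\xi_A=\zeta_A$. Under the second, let the $\xi_A$ be independent Bernoulli$(2/3)$ variables, independent of the $\zeta_A$.

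The covariates have the same joint law under both mixtures, so we condition on them. In a cube with one subject, the two outcome laws coincide. Indeed, $\xi_A$ is irrelevant if $W=0$, and it is conditionally Bernoulli$(2/3)$ under both priors if $W=1$. In any other cube, convexity bounds the Kullback–Leibler divergence by $O(n_A\delta^2)$. The total divergence is thus at most a constant times
$$\delta^2\sum_AE\{n_A(n_A-1)\}\le\delta^2n^2/J\lesssim c_0^2 .$$

The prior means of $1/\gamma$ differ by $\frac16\sum_A\{f_A(0)-f_A(1)\}\asymp\delta$, and the prior variances are $O(\delta^2/J)$. The testing argument of Theorem 1 gives a lower bound of order $\delta\asymp n^{-2s/(2s+d)}$. ∎
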